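\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the necessary optimality condition for forward-backward stochastic Volterra integral equations with closed control regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pointwise first order necessary condition of Wang and Zhang for controlled forward-backward stochastic Volterra integral equations is given a short proof. The setting is theirs: a Brownian filtration, a closed and possibly non-convex control region, state coefficients with bounded derivatives, and cost coefficients with gradients of linear growth. A single contraction estimate solves both the state system and the adjoint system. The cost is then shown to be Fr\'echet differentiable in $L^2$, and one projected gradient step yields the condition for all adjacent directions at once. No variational equation, separate duality principle or theorem on measurable set-valued maps is needed.
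\end{abstract}

\section{Introduction}

Fix $T>0$ and a one-dimensional Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb{P})$, and write $\mathbb{F}=\{\cF_t\}_{0\le t\le T}$ for its augmented filtration. In the classical stochastic control problem, a process $u$ with values in $U\subset\R^l$ steers the equation
\[
dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)=x_0,
\]
so as to minimize an expected cost. If $U$ is not convex and $\sigma$ depends on the control, spike variations lead to Peng's maximum principle \cite{Peng}, which involves second derivatives and a second adjoint equation. Versions for forward stochastic Volterra equations are given in \cite{Wang,WY}.

This paper concerns the forward-backward stochastic Volterra integral equation (FBSVIE, in short)
\begin{equation}\label{state}
\left\{\begin{aligned}
X(t)&=\varphi(t)+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dW(s),\\
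Y(t)&=\psi(t,X(T))+\int_t^T g(t,s,X(s),Y(s),Z(t,s),u(s))\,ds-\int_t^TZ(t,s)\,dW(s),
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
J(u)=\E\int_0^Tf(s,X(s),Y(s),Z(0,s),u(s))\,ds+\E\,h(X(T),Y(0)).
\end{equation}
For convex $U$, necessary conditions were derived from duality principles by Yong \cite{Yong} for forward equations and by Shi, Wang and Yong \cite{SWY} for FBSVIEs. Wang and Zhang \cite[Theorem 3.4]{WZ} treated an arbitrary closed $U$. They proved that, along an optimal control $\bar u$, a process $\mathscr{H}_u$ built from one adjoint system is nonnegative on the adjacent cone to $U$ at $\bar u(s)$, for almost every $(s,\omega)$.

Their proof has four parts. They first solve and estimate the state system, starting from a solvability theorem in \cite{SWY} (Lemma 3.3 of \cite{WZ}). They show that difference quotients of the state converge to the solution of a variational system (Lemma 4.7). They eliminate that solution by three applications of a duality principle, which rests on a regularity theorem for stochastic Fredholm-Volterra equations and on the duality theorem of \cite{SWY} (Theorem 4.1 and Lemma 4.2). Finally, they localize the resulting integral inequality by completing a product measure space and applying measurability and selection theorems for set-valued maps (Lemmas 4.3--4.6). We know of no other proof in this generality.

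Our purpose is to prove the same theorem by simpler means, under hypotheses (H1)--(H2) below, which contain those of \cite{WZ} (see Remark \ref{rem-hyp}). There are three ideas. First, after a unit mass is placed at $t=T$ for the forward equation and at $t=0$ for the backward one, \eqref{state} becomes a fixed point equation $w=\Phi(w,u)$ for a contraction of a Hilbert space. The four adjoint equations are the components of the transposed equation, so they need no theory of their own. Second, we pair the state equation with the multiplier \emph{before} differentiating. The state need not be Fr\'echet differentiable in the control, but this scalar pairing is, and so is $J$. Third, we do not choose a tangent direction and then construct controls that follow it. We test optimality against an almost nearest point of $U$ to $\bar u-\varepsilon\mathscr{H}_u$, and this one family of controls settles all directions. Beyond basic integration theory, the proof uses only the martingale representation theorem, It\^o's isometry and formula, and Banach's fixed point theorem.

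Several ingredients are borrowed. The Lagrangian method is classical. For stochastic differential equations, adjoint states are identified with Lagrange multipliers by Backhoff and Silva \cite{BS}. Jourani and Silva \cite{JS}, whose work is the closest to ours in spirit, use this to give a short proof of a first order condition; their multipliers come from metric regularity and Ekeland's principle. Fr\'echet differentiability of the cost is also known in various problems for such equations, see e.g.\ \cite[Proposition 2.1]{LY}. Exponential weights are standard for backward equations \cite{EPQ,SW}. Transposing a Volterra stochastic integral by martingale representation is Yong's idea \cite{Yong}; see \cite{Ham} for an approach to duality through resolvents. The conclusion of our Lemma \ref{lem-point} also follows from \cite[Lemma 4.6]{WZ}, which is reused in \cite{FZZ}. Related formulas for cones to pointwise defined sets are in \cite[Theorem 8.5.1]{AF} and \cite{MW,EM}. Our proof of that lemma adapts the classical description of normal vectors by nearest points \cite[Chapter 6]{RW}. The contribution here is the combination of these devices into a short and complete proof.

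Section 2 introduces the spaces and a lemma on integral functionals. Section 3 solves the state system and states the theorem, and Section 4 proves it.

\section{Some preliminaries}

We write $\E_t=\E[\,\cdot\,|\cF_t]$, and $C$ denotes a constant that may change from line to line. Let $\LF(0,T;\R^d)$, or $\LF$, be the Hilbert space of progressively measurable processes that are square integrable for $dt\otimes\mathbb{P}$. Requiring only measurability and adaptedness gives the same equivalence classes. Euclidean norms are denoted by $|\cdot|$, norms of $L^2$ spaces by $\|\cdot\|$, and all inner products by $\ip{\cdot}{\cdot}$.

\begin{definition}[\cite{AF}]
The adjacent cone to a closed set $U\subset\R^l$ at $a\in U$ is
\[
T^b_U(a):=\Big\{v\in\R^l\ \Big|\ \lim_{\varepsilon\to0^+}\varepsilon^{-1}\dist(a+\varepsilon v,U)=0\Big\}.
\]
\end{definition}

Clearly $\theta v\in T^b_U(a)$ whenever $v\in T^b_U(a)$ and $\theta>0$.

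Since the cost depends on $X(T)$, $Y(0)$ and $Z(0,\cdot)$, we use on $[0,T]$ the measures
\[
\alpha(dt):=dt+\delta_T(dt),\qquad \beta(dt):=dt+\delta_0(dt).
\]
Integrals against them are over $[0,T]$ unless another set is shown. Let $\HH$ be the Hilbert space of pairs $w=(X,\eta)$, where $X$ is $\R^n$-valued and progressively measurable, $\eta$ is $\R^m$-valued and $\mathcal{B}([0,T])\otimes\cF_T$-measurable, and
\[
\|w\|^2:=\E\int|X(t)|^2\alpha(dt)+\E\int|\eta(t)|^2\beta(dt)<\infty .
\]
To $w\in\HH$ we always attach the pair $(Y,Z)$ given by martingale representation:
\begin{equation}\label{rep}
\eta(t)=Y(t)+\int_t^TZ(t,s)\,dW(s),\qquad Y(t)=\E_t\eta(t),\qquad \beta\text{-a.e. }t.
\end{equation}
Let $\mathcal{Z}$ be the space of $\R^m$-valued measurable fields $Z(t,s)$, $t\le s$, that are progressive in $(s,\omega)$ and square integrable for $\beta(dt)\otimes ds\otimes\mathbb{P}$. Then $w\mapsto(X(T),X(\cdot),Y(0),Y(\cdot),Z)$ is an isometry of $\HH$ onto
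\begin{equation}\label{coord}
L^2(\Omega,\cF_T;\R^n)\times\LF(0,T;\R^n)\times\R^m\times\LF(0,T;\R^m)\times\mathcal{Z}.
\end{equation}
Multipliers will be elements $\pi=(p,\xi)$ of the same space $\HH$. To them we attach $q$ and $\zeta$ by
\begin{equation}\label{rep2}
p(t)=\E p(t)+\int_0^tq(t,s)\,dW(s),\qquad \xi(t)=\E_t\xi(t)+\int_t^T\zeta(t,s)\,dW(s),
\end{equation}
for $\alpha$-a.e.\ and $\beta$-a.e.\ $t$, respectively. As usual, conditional expectations, stochastic integrals and integrands depending on $t$ are taken in jointly measurable versions. These exist for data that are simple in $t$, and hence by $L^2$ approximation in general.

The following fact is classical. We include its proof.

\begin{lemma}\label{lem-int}
Let $(S,\tau)$ be a finite measure space and let $k:S\times\R^d\to\R$ be measurable, with $k(\cdot,0)\in L^1(S)$. Suppose that, almost everywhere on $S$, $k$ is differentiable in $x\in\R^d$ and $|k_x(\cdot,x)|\le a+C|x|$ for all $x$, where $a\in L^2(S)$. Then $x\mapsto\int_Sk(\cdot,x(\cdot))\,d\tau$ is Fr\'echet differentiable on $L^2(S;\R^d)$, with gradient $k_x(\cdot,x(\cdot))$.
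\end{lemma}

\begin{proof}
The integral is finite by the mean value theorem. Fix $x\in L^2$, let $v_j\to0$ in $L^2$, and put
\[
r_j:=|k(\cdot,x+v_j)-k(\cdot,x)-\ip{k_x(\cdot,x)}{v_j}|.
\]
We must show that $\int r_j\,d\tau=o(\|v_j\|)$. Arguing along subsequences, we may assume that $v_j\to0$ a.e. The mean value theorem gives $r_j\le(c+C|v_j|)|v_j|$ with $c:=2a+2C|x|\in L^2$. Let $\theta_j:=\min\{c,r_j/|v_j|\}$, with $\theta_j:=0$ where $v_j=0$. Then $r_j\le\theta_j|v_j|+C|v_j|^2$. By differentiability $\theta_j\to0$ a.e., and so $\|\theta_j\|\to0$ by dominated convergence. Hence $\int r_j\,d\tau\le(\|\theta_j\|+C\|v_j\|)\|v_j\|=o(\|v_j\|)$.
\end{proof}

\section{The optimal control problem and its necessary condition}

Let $U\subset\R^l$ be nonempty and closed, and set
\[
\Uad:=\{u\in\LF(0,T;\R^l)\mid u(s,\omega)\in U\text{ for a.e. }(s,\omega)\}.
\]
The coefficients are jointly measurable functions of their time variables, of $\omega$, and of $x\in\R^n$, $y,z\in\R^m$, $u\in\R^l$. The functions $\varphi,b,\sigma$ take values in $\R^n$, the functions $\psi,g$ in $\R^m$, and $f,h$ in $\R$.

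\medskip\noindent
{\bf(H1)} The process $\varphi$ is adapted, $\psi$ is $\cF_T$-measurable in $\omega$, and $b,\sigma,g$ are progressive in $(s,\omega)$. Both $\varphi(\cdot)$ and $\psi(\cdot,0)$ are continuous from $[0,T]$ to $L^2(\Omega)$, and
\[
\sup_{t\in[0,T]}\E\Big[\Big(\int_0^T\big(|b(t,s,0,0)|+|g(t,s,0,0,0,0)|\big)ds\Big)^2+\int_0^T|\sigma(t,s,0,0)|^2ds\Big]<\infty .
\]
The functions $b,\sigma$ (for $\alpha$-a.e.\ $t$) and $g,\psi$ (for $\beta$-a.e.\ $t$) are, for a.e.\ $(s,\omega)$, differentiable in $(x,y,z,u)$ with uniformly bounded derivatives. For some modulus of continuity $\rho$, each $\chi\in\{b,\sigma,g,\psi\}$ satisfies
\begin{equation}\label{mod}
|\chi(t,\cdot)-\chi(t',\cdot)|\le\rho(|t-t'|)(1+|x|+|y|+|z|+|u|),\qquad t,t'\in[0,T].
\end{equation}

For $w\in\HH$ and $u\in\LF$, define $\Phi(w,u)=(\Phi_1,\Phi_2)$ by
\begin{align*}
\Phi_1(t)&:=\varphi(t)+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dW(s),\\
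\Phi_2(t)&:=\psi(t,X(T))+\int_t^T g(t,s,X(s),Y(s),Z(t,s),u(s))\,ds.
\end{align*}
By (H1), $\Phi(w,u)\in\HH$. By \eqref{rep}, the equation $w=\Phi(w,u)$ says that the two lines of \eqref{state} hold for $\alpha$-a.e.\ and $\beta$-a.e.\ $t$, respectively.

\begin{lemma}\label{lem-contr}
Under {\rm(H1)}, there is an equivalent norm $\|\cdot\|_\circ$ on $\HH$ such that
\begin{equation}\label{contr}
\|\Phi(w,u)-\Phi(w',u')\|_\circ\le\tfrac12\|w-w'\|_\circ+C\|u-u'\|
\end{equation}
for all $w,w'\in\HH$ and $u,u'\in\LF$. Consequently, $\Phi(\cdot,u)$ has a unique fixed point $w^u$, and
\begin{equation}\label{lip}
\|w^u-w^{u'}\|\le C\|u-u'\|.
\end{equation}
\end{lemma}

\begin{proof}
For $\gamma\ge1$ put
\begin{gather*}
N_1(w):=\E\int_0^Te^{-\gamma t}|X(t)|^2dt,\qquad N_2(w):=\E|X(T)|^2,\\
N_3(w):=\E\int\Big[e^{\gamma t}|Y(t)|^2+\int_t^Te^{\gamma s}|Z(t,s)|^2ds\Big]\beta(dt).
\end{gather*}
Let $\Delta$ denote the difference of the values at $(w,u)$ and $(w',u')$. Below, $K$ does not depend on $\gamma$, while $K_\gamma$ may. The Lipschitz bounds and It\^o's isometry give
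\[
\E|\Delta\Phi_1(t)|^2\le K\,\E\int_0^t\big(|\Delta X(s)|^2+|\Delta u(s)|^2\big)ds.
\]
Next fix $t$, and let $y(r):=\E_r[\Delta\psi(t)+\int_r^T\Delta g(t,s)\,ds]$ for $r\in[t,T]$. Then $dy=-\Delta g(t,r)\,dr+z\,dW$, where $(y(t),z)$ is the pair attached to $\Delta\Phi_2(t)$ by \eqref{rep}. It\^o's formula for $e^{\gamma r}|y(r)|^2$, together with $2\ip{y}{\Delta g}\le\gamma|y|^2+\gamma^{-1}|\Delta g|^2$, gives
\[
\E\Big[e^{\gamma t}|y(t)|^2+\int_t^Te^{\gamma s}|z(s)|^2ds\Big]\le e^{\gamma T}\E|\Delta\psi(t)|^2+\frac1\gamma\E\int_t^Te^{\gamma s}|\Delta g(t,s)|^2ds.
\]
Integrate the first inequality against $e^{-\gamma t}dt$, and also evaluate it at $t=T$. Integrate the second against $\beta$ and use the Lipschitz bounds for $\psi$ and $g$. We obtain
\begin{align*}
N_1(\Delta\Phi)&\le K\gamma^{-1}N_1(\Delta w)+K_\gamma\|\Delta u\|^2,\\
N_2(\Delta\Phi)&\le K_\gamma\big(N_1(\Delta w)+\|\Delta u\|^2\big),\\
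N_3(\Delta\Phi)&\le K\gamma^{-1}N_3(\Delta w)+K_\gamma\big(N_1(\Delta w)+N_2(\Delta w)+\|\Delta u\|^2\big).
\end{align*}
For $0<\kappa\le1$, the formula $\|\cdot\|_\circ^2:=N_1+\kappa N_2+\kappa^2N_3$ defines an equivalent norm, and
\[
\|\Delta\Phi\|_\circ^2\le(K\gamma^{-1}+2\kappa K_\gamma)\|\Delta w\|_\circ^2+3K_\gamma\|\Delta u\|^2.
\]
Choose $\gamma$ large and then $\kappa$ small, so that $K\gamma^{-1}+2\kappa K_\gamma\le\frac14$. This proves \eqref{contr}. Banach's theorem gives $w^u$, and \eqref{contr} applied to two fixed points gives \eqref{lip}.
\end{proof}

We call the triple $(X,Y,Z)$ given by $w^u$ the state of $u$.

\begin{remark}\label{rem-C}
The state in \cite{WZ} is the \emph{C-adapted solution}. This means that \eqref{state} holds for every $t$, that the adapted processes $X(t),Y(t)\in L^2(\Omega)$ and the map $Z(t,\cdot)\in\LF(0,T;\R^m)$ are continuous in $t$, and that $Z(t,\cdot)=z^t$ for the adapted solution $(y^t,z^t)$ of
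\begin{equation}\label{bsde}
y^t(r)=\psi(t,X(T))+\int_r^Tg(t,s,X(s),Y(s),z^t(s),u(s))\,ds-\int_r^Tz^t(s)\,dW(s),\quad r\in[0,T].
\end{equation}
Such a solution gives a fixed point of $\Phi(\cdot,u)$, so it is a version of our state. The two notions therefore give the same cost and the same adjoint system.

We shall not use the continuity in $t$, but the existence of this version is easy to recover from the following standard result \cite[Chapter 4]{Zhang}. Let $\vartheta\in L^2(\Omega,\cF_T)$, and let $\Gamma(s,z)$ be progressive and uniformly Lipschitz in $z$, with $\int_0^T|\Gamma(s,0)|ds\in L^2(\Omega)$. Then the backward equation with terminal value $\vartheta$ and generator $\Gamma$ has a unique square integrable adapted solution, and two such solutions satisfy
\[
\E\Big[\sup_r|y-y'|^2+\int_0^T|z-z'|^2ds\Big]\le C\,\E\Big[|\vartheta-\vartheta'|^2+\Big(\int_0^T|(\Gamma-\Gamma')(s,z(s))|\,ds\Big)^2\Big].
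\]
Now start from $w^u$. By \eqref{mod}, the Lipschitz bounds hold for every $t$. Redefine $X(t)$ as $\Phi_1(t)$ for every $t$; this version is continuous in $L^2(\Omega)$ by \eqref{mod} and dominated convergence. Solve \eqref{bsde} for every $t$. The estimate above and \eqref{mod} show that $y^t(t)$ and $z^t$ are continuous in $t$. Uniqueness on $[t,T]$ gives $y^t(t)=Y(t)$ and $z^t=Z(t,\cdot)$ on $[t,T]$, for $\beta$-a.e.\ $t$. Hence $(X(t),y^t(t),z^t(s))$ is a C-adapted solution.
\end{remark}

For the cost \eqref{cost} we assume the following.

\medskip\noindent
{\bf(H2)} The function $f$ is progressive in $(s,\omega)$, $h$ is $\cF_T$-measurable in $\omega$, and $f(\cdot,0,0,0,0)$ and $h(0,0)$ are integrable. Both are differentiable in their spatial variables, with gradients bounded by $C(1+|x|+|y|+|z|+|u|)$ and $C(1+|x|+|y|)$, respectively.

\begin{remark}\label{rem-hyp}
These are the hypotheses of \cite{WZ}, except that we do not require the derivatives to be continuous or $\psi(\cdot,0)$ to be adapted. We have also written out three conventions that are tacit there.
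\begin{itemize}
\item[(i)] Differentiability includes $t=T$ for $b,\sigma$ and $t=0$ for $g,\psi$. These derivatives occur in the adjoint system.
\item[(ii)] The functions $f$ and $h$ have the measurability and integrability that make $J$ and the adjoint system meaningful.
\item[(iii)] The coefficients are defined for $u$ outside $U$. In \cite{WZ} they are evaluated at $u=0$ and on segments joining points of $U$. If they are given only on a convex set containing $U\cup\{0\}$, one restricts all controls to that set, and the proofs are unchanged.
\end{itemize}
\end{remark}

\noindent{\bf Problem (C).} Minimize $J(u)$ over $u\in\Uad$.

\medskip
Fix $\bar u\in\Uad$, with $\bar w:=w^{\bar u}$ and state $(\bar X,\bar Y,\bar Z)$. Derivatives of the coefficients are evaluated along this state. For example,
\begin{gather*}
g_z(t,s):=g_z(t,s,\bar X(s),\bar Y(s),\bar Z(t,s),\bar u(s)),\qquad \psi_x(t):=\psi_x(t,\bar X(T)),\\
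f_u(s):=f_u(s,\bar X(s),\bar Y(s),\bar Z(0,s),\bar u(s)),\qquad h_y:=h_y(\bar X(T),\bar Y(0)).
\end{gather*}
Gradients of scalar functions are columns. The adjoint system of \cite[(3.15)]{WZ}, where our $\lambda$ is called $\lambda(0)$, is
\begin{equation}\label{adj}
\left\{\begin{aligned}
\lambda&=\E h_y+\int_0^T\big[f_z(s)+g_z(0,s)^\top\E_s\lambda\big]dW(s),\\
\xi(t)&=f_y(t)+g_y(0,t)^\top\E_t\lambda+\int_0^tg_y(s,t)^\top\E_t\xi(s)\,ds+\int_t^Tg_z(t,s)^\top\E_s\xi(t)\,dW(s),\\
\mu(t)&=h_x+\psi_x(0)^\top\lambda+\int_0^T\psi_x(s)^\top\xi(s)\,ds-\int_t^T\nu(s)\,dW(s),\\
p(t)&=f_x(t)+g_x(0,t)^\top\E_t\lambda+\int_0^tg_x(s,t)^\top\xi(s)\,ds+b_x(T,t)^\top\mu(T)+\sigma_x(T,t)^\top\nu(t)\\
&\qquad+\int_t^T\big[b_x(s,t)^\top p(s)+\sigma_x(s,t)^\top q(s,t)\big]ds-\int_t^Tq(t,s)\,dW(s).
\end{aligned}\right.
\end{equation}
Solutions are understood as in \cite{WZ}. All unknowns are square integrable, $\lambda$ and $\xi(t)$ are $\cF_T$-measurable, and $\mu,\nu,p,q(t,\cdot)$ are adapted. The third equation holds for all $t$, and the second and fourth for a.e.\ $t$. The pair $(p,q)$ is an M-solution \cite{Yong}, that is, the first identity in \eqref{rep2} holds for a.e.\ $t$. Set
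\begin{equation}\label{Hu}
\begin{aligned}
\mathscr{H}_u(s):={}&f_u(s)+g_u(0,s)^\top\E_s\lambda+\E_s\int_0^sg_u(t,s)^\top\xi(t)\,dt+b_u(T,s)^\top\E_s\mu(T)\\
&+\sigma_u(T,s)^\top\nu(s)+\E_s\int_s^T\big[b_u(t,s)^\top p(t)+\sigma_u(t,s)^\top q(t,s)\big]dt.
\end{aligned}
\end{equation}

\begin{theorem}\label{main}
Assume {\rm(H1)} and {\rm(H2)}, and let $\bar u\in\Uad$. Then \eqref{adj} has a unique solution, $\mathscr{H}_u\in\LF(0,T;\R^l)$, and
\begin{equation}\label{expand}
J(u)-J(\bar u)=\E\int_0^T\ip{\mathscr{H}_u(s)}{u(s)-\bar u(s)}\,ds+o(\|u-\bar u\|)\qquad\text{as }u\to\bar u\text{ in }\LF.
\end{equation}
If $\bar u$ is optimal for Problem {\rm(C)}, then for almost every $s\in[0,T]$, almost surely,
\begin{equation}\label{max}
\ip{\mathscr{H}_u(s)}{v}\ge0\qquad\text{for all }v\in T^b_U(\bar u(s)).
\end{equation}
\end{theorem}

The last assertion is Theorem 3.4 of \cite{WZ}. The next example shows why we do not try to expand the state as in \eqref{expand}.

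\begin{example}
Let $n=l=1$, $\varphi=b=0$ and $\sigma=\sin u$. The directional derivative of $u\mapsto X(T)\in L^2(\Omega)$ at $\bar u=0$ is $\int_0^Tu\,dW$. For $u=\mathbf{1}_{[0,\varepsilon]}$, the remainder is $(\sin1-1)W(\varepsilon)$, whose norm is $(1-\sin1)\|u\|$. So the state is not Fr\'echet differentiable at $0$, although (H1) holds for the forward equation.
\end{example}

\section{Proof of the main result}

We first identify the adjoint system, then prove a pointwise lemma, and finally combine the two.

\subsection{The adjoint system as a stationarity condition}

For arbitrary $(w,u)\in\HH\times\LF$, let $F(w,u)$ be the right-hand side of \eqref{cost}, so that $J(u)=F(w^u,u)$. For $\pi=(p,\xi)\in\HH$, define the Lagrangian
\[
\mathcal{L}_\pi(w,u):=F(w,u)+\ip{\pi}{\Phi(w,u)-w}.
\]
System \eqref{adj} involves $\xi(t)$ and $p(t)$ only for Lebesgue-a.e.\ $t$. We use the atoms of $\beta$ and $\alpha$ to store its other unknowns:
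\begin{equation}\label{dict}
\lambda=\xi(0),\qquad\mu(t)=\E_tp(T),\qquad\nu(s)=q(T,s).
\end{equation}

\begin{lemma}\label{lem-adj}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{itemize}
\item[\rm(i)] For every $\pi\in\HH$, the function $\mathcal{L}_\pi$ is Fr\'echet differentiable on $\HH\times\LF$.
\item[\rm(ii)] There is exactly one $\pi\in\HH$ with $\nabla_w\mathcal{L}_\pi(\bar w,\bar u)=0$.
\item[\rm(iii)] Under \eqref{dict}, the equation in {\rm(ii)} is equivalent to \eqref{adj}, and $\nabla_u\mathcal{L}_\pi(\bar w,\bar u)=\mathscr{H}_u$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By \eqref{rep2} and It\^o's isometry,
\begin{equation}\label{pair}
\begin{aligned}
\ip{\pi}{\Phi(w,u)}={}&\E\int\Big[\ip{p(t)}{\varphi(t)}+\int_0^t\big(\ip{p(t)}{b}+\ip{q(t,s)}{\sigma}\big)ds\Big]\alpha(dt)\\
&+\E\int\Big[\ip{\xi(t)}{\psi(t,X(T))}+\int_t^T\ip{\xi(t)}{g}\,ds\Big]\beta(dt),
\end{aligned}
\end{equation}
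where $b,\sigma,g$ have the same arguments as in \eqref{state}. Each nonconstant term of \eqref{pair} is a functional covered by Lemma \ref{lem-int}, composed with a bounded linear map of $(w,u)$. For the last term, take $S=\{t\le s\}\times\Omega$, $\tau=\beta(dt)\otimes ds\otimes\mathbb{P}$, $k=\ip{\xi(t)}{g(t,s,\cdot)}$ and $a=C|\xi(t)|$; the linear map is $(w,u)\mapsto(X(s),Y(s),Z(t,s),u(s))$. For the terms with $b$, $\sigma$ and $\psi$, take the measures displayed in \eqref{pair} and $a=C|p(t)|$, $C|q(t,s)|$ and $C|\xi(t)|$. In each case $k(\cdot,0)$ is integrable by (H1) and the Cauchy--Schwarz inequality. By (H2), Lemma \ref{lem-int} also applies to both terms of $F$. This proves (i).

(ii) Let $A\pi$ be the gradient of $\ip{\pi}{\Phi(\cdot,\bar u)}$ at $\bar w$. It is linear in $\pi$, and the equation in (ii) reads
\[
\pi=\nabla_wF(\bar w,\bar u)+A\pi.
\]
The dual norm $\|\pi\|_*:=\sup\{\ip{\pi}{w}\mid\|w\|_\circ\le1\}$ is equivalent to $\|\cdot\|$. By \eqref{contr},
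\[
\ip{A\pi}{w}=\lim_{\varepsilon\to0^+}\frac{\ip{\pi}{\Phi(\bar w+\varepsilon w,\bar u)-\Phi(\bar w,\bar u)}}{\varepsilon}\le\tfrac12\|\pi\|_*\|w\|_\circ.
\]
Thus $\|A\pi\|_*\le\frac12\|\pi\|_*$, and Banach's theorem gives (ii).

(iii) For $r\in\{x,y,u\}$, with $b_y=\sigma_y=0$, define the square integrable process
\[
G_r(s):=f_r(s)+\int_{[0,s]}g_r(t,s)^\top\xi(t)\,\beta(dt)+\int_{[s,T]}\big[b_r(t,s)^\top p(t)+\sigma_r(t,s)^\top q(t,s)\big]\alpha(dt).
\]
By \eqref{rep} and \eqref{rep2},
\[
\E\ip{\xi(t)}{\eta(t)}=\E\ip{\xi(t)}{Y(t)}+\E\int_t^T\ip{\zeta(t,s)}{Z(t,s)}\,ds.
\]
Differentiate $F$ and \eqref{pair} by Lemma \ref{lem-int} and apply Fubini's theorem. The derivative of $\mathcal{L}_\pi$ at $(\bar w,\bar u)$ in the direction $(w,u)$ is then
\begin{equation}\label{der}
\begin{aligned}
&\E\Big\langle h_x+\int\psi_x(t)^\top\xi(t)\,\beta(dt)-p(T),\,X(T)\Big\rangle+\E\ip{h_y-\xi(0)}{Y(0)}\\
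&\quad+\E\int_0^T\big[\ip{G_x-p}{X}+\ip{G_y-\xi}{Y}+\ip{G_u}{u}\big](s)\,ds\\
&\quad+\E\int\!\int_t^T\big\langle\mathbf{1}_{\{t=0\}}f_z(s)+g_z(t,s)^\top\xi(t)-\zeta(t,s),\,Z(t,s)\big\rangle\,ds\,\beta(dt).
\end{aligned}
\end{equation}
The five coordinates of $w$ range independently over the spaces in \eqref{coord}. Hence $\nabla_w\mathcal{L}_\pi(\bar w,\bar u)=0$ if and only if
\begin{align}
\E\xi(0)&=\E h_y,&\zeta(0,s)&=f_z(s)+g_z(0,s)^\top\E_s\xi(0),\label{a1}\\
\E_t\xi(t)&=\E_tG_y(t),&\zeta(t,s)&=g_z(t,s)^\top\E_s\xi(t),\label{a2}\\
p(T)&=h_x+\int\psi_x(t)^\top\xi(t)\,\beta(dt),\label{a3}\\
p(t)&=\E_tG_x(t),\label{a4}
\end{align}
almost surely, for Lebesgue-a.e.\ value of the free time variables (with $t\le s$ in \eqref{a2}).

By \eqref{dict} and the uniqueness of martingale representations, \eqref{a1}, \eqref{a2} and \eqref{a3} are the first, second and third equations of \eqref{adj}. The fourth equation has the form
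\[
p(t)=\widetilde G(t)-\int_t^Tq(t,s)\,dW(s),\qquad \widetilde G(t):=G_x(t)+g_x(0,t)^\top(\E_t\lambda-\lambda).
\]
Since $\E_t\widetilde G(t)=\E_tG_x(t)$, it implies \eqref{a4}. Conversely, given \eqref{a4}, it holds for exactly one choice of $q(t,s)$, $s>t$, namely the integrand that represents $\widetilde G(t)-\E_t\widetilde G(t)$. These values of $q$ occur nowhere else. This proves the equivalence. Finally, \eqref{der} shows that $\nabla_u\mathcal{L}_\pi(\bar w,\bar u)$ is the process $\E_sG_u(s)$, which is \eqref{Hu}.
\end{proof}

\subsection{A pointwise procedure via projection}

\begin{lemma}\label{lem-point}
Let $\bar u\in\Uad$ and $G\in\LF(0,T;\R^l)$ satisfy
\begin{equation}\label{normal}
\E\int_0^T\ip{G}{u-\bar u}\,ds\ge-o(\|u-\bar u\|)\qquad\text{as }u\to\bar u\text{ in }\Uad.
\end{equation}
Then, outside one $ds\otimes\mathbb{P}$-null set, $\ip{G(s,\omega)}{v}\ge0$ for all $v\in T^b_U(\bar u(s,\omega))$.
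\end{lemma}

\begin{proof}
We may assume that $\bar u$ takes all its values in $U$. Fix a dense sequence $(a_j)$ in $U$. For $0<\varepsilon\le1$ and each $(s,\omega)$, put
\[
d_\varepsilon:=\varepsilon^{-1}\dist(\bar u-\varepsilon G,U)\le|G|,
\]
and let $u_\varepsilon$ be the first $a_j$ such that $|a_j-\bar u+\varepsilon G|^2<\varepsilon^2(d_\varepsilon^2+\varepsilon)$. Each of these countably many conditions defines a progressive set, so $u_\varepsilon$ is progressive. The process $v_\varepsilon:=(u_\varepsilon-\bar u)/\varepsilon$ satisfies
\begin{equation}\label{proj}
|G+v_\varepsilon|^2\le d_\varepsilon^2+\varepsilon\le|G|^2+\varepsilon.
\end{equation}
In particular $|v_\varepsilon|\le2|G|+1$, so that $u_\varepsilon\in\Uad$ and $\|u_\varepsilon-\bar u\|\le C\varepsilon$. Expand the square in \eqref{proj}, integrate, and apply \eqref{normal} to $u_\varepsilon$:
\[
\|v_\varepsilon\|^2\le\varepsilon T-2\,\E\int_0^T\ip{G}{v_\varepsilon}\,ds\le o(1)\qquad\text{as }\varepsilon\to0^+.
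\]
Hence there is a sequence $\varepsilon_k\to0^+$ such that $v_{\varepsilon_k}\to0$ outside a null set.

Fix $(s,\omega)$ outside this set, and let $v\in T^b_U(\bar u(s,\omega))$. By \eqref{proj} and the triangle inequality,
\[
|G+v_\varepsilon|\le d_\varepsilon+\sqrt\varepsilon\le|G+v|+\varepsilon^{-1}\dist(\bar u+\varepsilon v,U)+\sqrt\varepsilon.
\]
Passing to the limit along $\varepsilon_k$ gives $|G|\le|G+v|$. The same holds with $\theta v$ in place of $v$, so $2\ip{G}{v}+\theta|v|^2\ge0$ for every $\theta>0$. Let $\theta\to0^+$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{lem-adj}, system \eqref{adj} has a unique solution. For the corresponding $\pi$, the Fr\'echet gradient of $\mathcal{L}_\pi$ at $(\bar w,\bar u)$ is $(0,\mathscr{H}_u)\in\HH\times\LF$. Since $w^u=\Phi(w^u,u)$, we have $J(u)=\mathcal{L}_\pi(w^u,u)$ for every $u$. Therefore
\[
J(u)-J(\bar u)=\E\int_0^T\ip{\mathscr{H}_u}{u-\bar u}\,ds+o\big(\|w^u-\bar w\|+\|u-\bar u\|\big),
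\]
and \eqref{lip} turns this into \eqref{expand}. If $\bar u$ is optimal, the left-hand side is nonnegative on $\Uad$, so $G=\mathscr{H}_u$ satisfies \eqref{normal}. Lemma \ref{lem-point} and Fubini's theorem give \eqref{max}. \qed

\section{Concluding remark}

The structure of \eqref{state} entered only through the contraction estimate \eqref{contr} and the pairing \eqref{pair}. Optimality was tested only against controls $u_\varepsilon$ converging to $\bar u$ in $\LF$, so \eqref{max} also holds for local minimizers in that norm. The limitation noted in \cite{WZ} remains: condition \eqref{max} gives no information where the adjacent cone is $\{0\}$, for example when $U$ is finite.

\end{document}
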